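\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Noncommuting crosstalk in the Oja model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Both the Hebbian and the normalizing part of a learning rule can leak between synapses. For a single linear neuron this gives the equation $\dot w=ECw-(w^TCw)Fw$, where $C$ is the input covariance and $E$, $F$ are positive definite error matrices. When normalization is accurate ($F=I$), the weights are known to settle on an eigenvector of $EC$. We ask which pairs $E,F$ let the weights settle for all inputs, and what can happen for the other pairs. We show that learning converges for every $C$ if and only if $EF=FE$. For every other pair there is an open set of covariances with no stable equilibrium. Our main result is that, once the rank of $EF-FE$ is large enough, the choice of $C$ alone can produce any dynamics: a prescribed flow on a closed manifold is reproduced, with prescribed $C^1$ accuracy, on an attracting invariant manifold in weight space. The rank required depends only on the flow, the accuracy and a bound on the condition numbers of $E$ and $F$. In particular it does not depend on how weak the crosstalk is. Thus nearest neighbor errors at any small positive rate can make the weights chaotic, if the two processes disagree about the order of a fixed finite number of synapses. Error-onto-all is the only pattern that is compatible with every other.
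\end{abstract}

\section{Introduction}

A neuron that learns by a Hebb rule needs a second process to keep its weights bounded. In Oja's model~\cite{Oja} the two processes are the two terms of one equation. They can be interpreted as long term potentiation (LTP) and long term depression (LTD), and together they extract the first principal component (PC1) of the inputs. If they are carried by diffusing messengers, neither need be confined to the synapse where it is induced. R\u{a}dulescu, Cox and Adams~\cite{RCA} described the leak of LTP by an error matrix $E$, and found that the neuron learns the leading eigenvector of $EC$ in place of PC1. In their Discussion they also wrote down a rule with a second error matrix $F$, for an implementation of LTD in which a retrograde signal diffuses outside the cell. They remarked that matched errors appear to cancel, and that stability would be affected, but they did not analyze this rule.

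Two messengers that travel through different spaces need not agree on which synapses are neighbors. We therefore ask when two error patterns are \emph{compatible}, in the sense that the weights settle whatever the inputs are, and how badly an incompatible pair can behave.

As far as we know, all analyses of crosstalk in this model use a single error matrix~\cite{BJ,RCA,RA,R}. Increasing the error can then move the learned vector, or make two eigenvectors exchange stability, but there are no cycles~\cite{RA,R}. The global picture is the same as for the accurate rule~\cite{YHM}. Even if the covariance is replaced by a nonsymmetric matrix, as in~\cite{TO}, the direction of a single weight vector follows a linear flow. Oscillations caused by crosstalk have been seen in simulations of nonlinear rules~\cite{CA}, and the mild behavior of the linear rule has been attributed to its dependence on pairwise correlations only~\cite{RCA,RA}.

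We will conclude that this mildness also depends on an algebraic condition, which holds automatically when there is only one kind of error. Two patterns are compatible exactly when they commute (Theorem~\ref{dich}). If their commutator has large rank, then one linear neuron, driven by stationary pairwise statistics, can imitate any given smooth dynamical system (Theorem~\ref{univ}).

\section{Overview}

A neuron receives an input $x\in\R^n$, with covariance $C=\langle xx^T\rangle$, and produces the output $y=w^Tx$. Oja's update is proportional to $yx-y^2w$. If the first term is redistributed among the synapses by $E$ and the second by $F$, the averaged rule of~\cite{RCA} reads, in continuous time,
\begin{equation}\label{rule}
\dot w=ECw-\rho Fw,\qquad \rho=w^TCw .
\end{equation}
Throughout the paper $E$, $F$ and $C$ are symmetric and positive definite. We put
\begin{equation}\label{H}
H=E^{-1}F,\qquad\text{so that}\qquad H-H^T=E^{-1}(FE-EF)E^{-1}.
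\end{equation}

Since
$$\tfrac12\tfrac{d}{dt}|w|^2\le \|EC\|\,|w|^2-\lambda_{\min}(C)\lambda_{\min}(F)\,|w|^4,$$
all solutions are bounded in forward time, and all equilibria lie in a ball whose radius depends continuously on $C$. The equilibria are the solutions of $Cw=\rho Hw$. Thus a nonzero equilibrium is an eigenvector of $F^{-1}EC$ with eigenvalue $\rho$. The Jacobian of~\eqref{rule} is
\begin{equation}\label{jac}
J_w=EC-\rho F-2Fw(Cw)^T .
\end{equation}
We call an equilibrium \emph{unstable} if $J_w$ has an eigenvalue with positive real part. The origin is always repelling, because the eigenvalues of $EC$ are positive.

If $F=I$, then $w(t)$ is a positive multiple of $e^{tEC}w(0)$, and the output variance $\rho$ controls only the length of the weight vector. For general $F$ it also steers the direction. All the behavior described below comes from this one scalar feedback.

\section{Methods}

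\subsection{The error matrices}

An \emph{error matrix} is a symmetric positive definite matrix with nonnegative entries and row sums one. Its diagonal entries are the qualities of the connections. If all of them are at least $3/4$, its eigenvalues lie in $[1/2,1]$, by Gershgorin's theorem. The two patterns studied in~\cite{RCA} are:

\medskip
$\bullet$ \textbf{error-onto-all}: $(1-n\epsilon)I+\epsilon\one\one^T$, where $\one=(1,\dots,1)^T$;

$\bullet$ \textbf{nearest neighbor}: $(1-2\epsilon)I+\epsilon A$, where $A$ is the adjacency matrix of a ring of synapses.
\medskip

\noindent Our general results use neither the signs of the entries nor the row sums.

\subsection{Imitating a flow}

We need a precise sense in which one system imitates another. We use a version of the ``realization of vector fields'' of Pol\'a\v{c}ik~\cite{Pol}.

Let $Y$ be a $C^2$ vector field with flow $\varphi_t$, and let $\cN$ be a closed (compact, boundaryless) invariant $C^2$ submanifold. The derivative $D\varphi_t$ acts on $T\cN$ and on the normal bundle, that is, the ambient tangent space modulo $T\cN$. We call $\cN$ \emph{strongly attracting} if there are constants $K$, $\alpha\ge0$ and $\beta>2\alpha$ such that, for all $t\ge0$,
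$$\|D\varphi_{-t}\text{ on }T\cN\|\le Ke^{\alpha t},\qquad
\|D\varphi_t\text{ on the normal bundle}\|\le Ke^{-\beta t}.$$

Let $X$ be a smooth vector field on a closed manifold $\cM$, with a fixed $C^1$ norm, and let $\tau>0$. We say that $Y$ \emph{carries $X$ within $\tau$} if there are a $C^2$ embedding $\iota$ of $\cM$ onto a strongly attracting manifold of $Y$ and a constant $T>0$ such that
$$\|T\,\iota^*Y-X\|_{C^1}<\tau .$$
The constant $T$ only changes the unit of time. The property does not depend on the coordinates. We use two facts about it.

\medskip
\noindent\textbf{Persistence}~\cite{Fen1,HPS}. A strongly attracting manifold $\cN$ is asymptotically stable. Every field that is sufficiently $C^2$-close to $Y$ near $\cN$ has a strongly attracting manifold $C^2$-close to $\cN$, with rates close to $\alpha$ and $\beta$. Hence carrying $X$ within $\tau$ is an open condition on $Y$.

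\medskip
\noindent\textbf{Nesting.} Suppose that $\cN$ is strongly attracting inside an invariant submanifold $\cS$. Suppose also that, over $\cN$, the normal bundle of $\cS$ is uniformly contracted at a rate greater than $2\alpha$. Then $\cN$ is strongly attracting in the whole space. Indeed, the linearized equation on the normal bundle of $\cN$ is block triangular with bounded coefficients, and both diagonal blocks contract at rates greater than $2\alpha$.

\section{Results}

We begin with three synapses. LTP leaks between the first and the second, and LTD between the second and the third:
$$E=\frac14\begin{pmatrix}3&1&0\\1&3&0\\0&0&4\end{pmatrix},\quad
F=\frac14\begin{pmatrix}4&0&0\\0&3&1\\0&1&3\end{pmatrix},\quad
C=\frac13\begin{pmatrix}10&-5&-2\\-5&7&1\\-2&1&4\end{pmatrix}.$$
All three matrices fix $\one$, so the plane $\one^\perp$ is invariant under~\eqref{rule}. The eigenvalues of $C$ are $3+\sqrt3$, $3-\sqrt3$ and $1$. Thus PC1 is well separated from the other components, and lies in this plane.

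On the plane, $F^{-1}EC$ has trace $39/8$ and determinant $6$, hence eigenvalues $(39\pm i\sqrt{15})/16$. The only equilibria are therefore $0$ and $\pm\one/\sqrt3$. At the last two, the Jacobian restricted to the plane is $EC-F$, with trace $9/4$. So every equilibrium is unstable. By the Poincar\'e--Bendixson theorem the plane contains a periodic orbit around the origin. Along it the performance $\cos(\theta)$, where $\theta$ is the angle between $w$ and PC1, runs through all of $[-1,1]$ in every period. With either leak alone, the weights would converge, as the next theorem shows.

\subsection{Compatible errors}

\begin{thm}\label{dich}
(i) If $EF=FE$, then for every $C$ every solution of~\eqref{rule} converges. For almost every initial condition the limit is an eigenvector of $F^{-1}EC$ belonging to its largest eigenvalue.

(ii) If $EF\ne FE$, there is a nonempty open set of covariances $C$ for which all equilibria of~\eqref{rule} are unstable, and almost every solution has no limit.
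\end{thm}

In particular, when $F=E$ the two errors cancel in the averaged rule, and a leading eigenvector of $C$ is learned from almost every start. A neuron with incompatible errors can still be protected by its inputs, for instance if they are white.

\begin{lemma}\label{white}
If $FC=CF$, then for every $E$ every solution of~\eqref{rule} approaches the set of equilibria.
\end{lemma}

Both statements are proved in Text S1.

\subsection{Arbitrary dynamics}

Our main result describes what can take the place of convergence. The error matrices are given, and only the inputs are chosen.

\begin{thm}\label{univ}
Let $X$ be a smooth vector field on a closed manifold, let $\tau>0$ and let $0<\kappa<1$. There is an integer $R=R(X,\tau,\kappa)$ with the following property. For every $n$, and all symmetric $n\times n$ matrices $E$, $F$ with eigenvalues in $[\kappa,1]$ and
$$\rank(EF-FE)\ge R,$$
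there is a nonempty open set of covariances $C$ for which~\eqref{rule} carries $X$ within $\tau$.
\end{thm}

For example, let $X$ be the suspension of a hyperbolic automorphism of the two-torus. This flow is structurally stable~\cite{KH}. For small $\tau$ the rule therefore has a hyperbolic attractor with positive topological entropy, which survives small changes of $E$, $F$ and $C$. Flows on the circle and on the torus give, in the same way, any prescribed number of coexisting stable weight vectors or stable cycles.

The proof passes through the flows
\begin{equation}\label{sphere}
\dot a=Ma-\frac{a^TMa}{a^T\Phi a}\,\Phi a,\qquad a\in\R^{k+1},\quad |a|=1,
\end{equation}
where $\Phi$ is diagonal with distinct positive entries. In Text S2 we find a dimension $k=k(X,\tau)$ such that, for every such $\Phi$, some matrix $M$ makes~\eqref{sphere} carry $X$. In Text S3 we construct a covariance for which~\eqref{rule} has an attracting $k$-sphere of equilibria. Perturbing this covariance makes the weights drift along the sphere according to~\eqref{sphere}. The rank condition is what allows symmetric perturbations of $C$ to produce every matrix $M$.

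\subsection{Error spread}

We now apply these results to the two patterns of Section 3.1. Two circulant matrices commute, so nearest neighbor errors on the same ring are compatible, even at different rates. A few changes in the order of the synapses are enough to destroy this.

\begin{thm}\label{spread}
(i) An error matrix commutes with every error matrix of the same size if and only if it is error-onto-all.

(ii) Let $R=R(X,\tau,1/2)$ and $n\ge 6R+2$. Let $E$ be the nearest neighbor matrix with rate $\epsilon$ on the ring $1,2,\dots,n$. Let $F$ be the nearest neighbor matrix with rate $\epsilon'$ on the ring obtained by exchanging synapses $6j$ and $6j+1$, for $j=1,\dots,R$. Then for all $\epsilon,\epsilon'\in(0,1/8]$ there is a nonempty open set of covariances for which~\eqref{rule} carries $X$ within $\tau$.
\end{thm}

\begin{proof}
(i) Every error matrix commutes with $I$ and with $\one\one^T$. Conversely, suppose that $E$ commutes with the error matrices $I-\frac14(e_1-e_j)(e_1-e_j)^T$, $j\ge2$. Then each $e_1-e_j$ is an eigenvector of $E$. No two of these vectors are orthogonal, so they have the same eigenvalue. Thus $E$ is scalar on $\one^\perp$ and fixes $\one$, which means that it is error-onto-all.

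(ii) The eigenvalues of $E$ and $F$ lie in $[1/2,1]$. If $A$ and $A'$ are the two adjacency matrices, then $FE-EF=\epsilon\epsilon'(A'A-AA')$. Let $i=6j$. The synapses $i-3$ and $i-2$ have the same neighbors in both rings, so
$$(A'A-AA')e_{i-2}=(A'-A)(e_{i-3}+e_{i-1})=e_{i+1}-e_i .$$
These $R$ vectors are independent, and Theorem~\ref{univ} applies.
\end{proof}

\section{Discussion}

\subsection{Other realization results}

The realization method was developed for parabolic equations~\cite{Pol}, and has been applied to recurrent networks by Vakulenko and coworkers (see~\cite{VR}). There one designs a nonlinear function, or the couplings among many nonlinear units. In~\eqref{rule} the nonlinearity is fixed and acts through a single scalar. The matrices $E$ and $F$ are not ours to choose, and the only parameter is a covariance.

Several of our tools are borrowed. The potential in Text S1 adapts the logarithmic criterion of Miao and Hua~\cite{MH}. Text S2 uses the derivative coordinates of Takens~\cite{Tak}, the Gramian feedback of linear control theory~\cite{Cheng}, and Carleman's lift to monomials, in the bilinear form used in control theory~\cite{Brock}. The new steps are the passage from that lift to~\eqref{sphere} with an arbitrary $\Phi$, and the construction of the covariance from the commutator.

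\subsection{Biological scope}

Theorems~\ref{dich}(ii) and~\ref{univ} say what is possible, not what is typical. For a fixed $C$ with a simple largest eigenvalue, the stable equilibrium near PC1 survives all sufficiently weak crosstalk, by the implicit function theorem. The troublesome covariances depend on $E$ and $F$. They form open sets, but these sets may be thin, and their members may have negative entries.

The oscillation in the three-synapse example turns the weight vector completely around. In contrast, the manifolds we construct for Theorem~\ref{univ} are small, the motion on them is slow, and we prove only local attraction. Our value of $R$ is very large, and we do not know the least rank that permits chaos. We have treated only the averaged rule, so the cancellation for $F=E$ says nothing about fluctuations of the two leaks. Finally, whether real LTD has crosstalk of this form is an experimental question. The authors of~\cite{RCA} describe a presynaptic mechanism that would avoid it, and our results give one reason why such a mechanism could be useful.

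\section{Conclusions}

For a linear neuron with two kinds of crosstalk, convergence for all inputs is decided by the commutator of the two error matrices. If it vanishes, the neuron learns an eigenvector. If it does not, some inputs leave the neuron with no stable weights. If its rank is large enough, suitable inputs make the weights imitate any given flow. Lowering the error rates does not remove these possibilities, but spreading either kind of error evenly over all connections does.

\clearpage
\centerline{\bf Text S1 -- Convergence and its failure}
\vspace{5mm}

We use a standard consequence of the center-stable manifold theorem~\cite{HPS}: the initial conditions whose solutions converge to an unstable equilibrium form a null set. Indeed, each unstable equilibrium has a neighborhood such that the forward orbits staying in it lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all unstable equilibria, and preimages of null sets under the time-one map are null.

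\begin{proof}[Proof of Theorem~\ref{dich}(i)]
Here $H$ is symmetric and positive definite. For $w\ne0$ put
$$\Lambda(w)=\log(w^TCw)-w^THw .$$
Then~\eqref{rule} becomes $\dot w=\frac{\rho}{2}E\nabla\Lambda$. This is the gradient flow of the analytic function $\Lambda$ in the analytic metric $2(\rho E)^{-1}$. The sets $\{\Lambda\ge\text{const}\}$ are compact in $\R^n\setminus\{0\}$. By \L ojasiewicz's theorem~\cite{Loj}, a trajectory of an analytic gradient flow that stays in a compact set converges. So every solution converges.

The eigenvalues of $H^{-1}C$ are real and positive. Let $\lambda$ be the largest, with eigenvector $v$. Let $w\ne0$ be an equilibrium with $\rho<\lambda$. From $w^TCv=\lambda w^THv=\rho w^THv$ we get $w^THv=0$. The matrix
$$E^{-1}J_w=C-\rho H-2\rho\,Hww^TH$$
is symmetric, and its quadratic form takes the value $(\lambda-\rho)v^THv>0$ at $v$. Since $J_w$ is similar to $E^{1/2}(E^{-1}J_w)E^{1/2}$, it has a positive eigenvalue. All these equilibria, and the origin, are therefore unstable, and together they attract a null set.
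\end{proof}

\begin{proof}[Proof of Theorem~\ref{dich}(ii)]
The matrix $G=F^{-1}E=H^{-1}$ is diagonalizable with positive eigenvalues, and by~\eqref{H} it is not symmetric. So it has two nonorthogonal eigenvectors with different eigenvalues. Let the columns of $B$ be an orthonormal basis of the plane they span. Then $GB=BG_2$, where $G_2$ is a nonsymmetric $2\times2$ matrix with positive determinant. In the polar decomposition $G_2=\Theta S$, the factor $S$ is symmetric positive definite, and $\Theta$ is a rotation by an angle $\psi$ with $\sin\psi\ne0$. Put
$$C_0=BS^{-1}B^T,\qquad C=C_0+\delta I,\qquad 0<\delta\|G\|<|\sin\psi| .$$

The matrix $GC_0=B\Theta B^T$ is normal, with eigenvalues in $\{0,e^{i\psi},e^{-i\psi}\}$. Each eigenvalue of $GC$ is within $\delta\|G\|$ of this set. Hence every equilibrium satisfies
$$\delta|w|^2\le\rho\le\delta\|G\| .$$
It follows that $|w|^2\le\|G\|$ and $Cw=\rho Hw=O(\delta)$. By~\eqref{jac}, $J_w=EC_0+O(\delta)$, uniformly over all equilibria. The trace of $EC_0$ is positive. So for small $\delta$ the trace of $J_w$ is positive at every equilibrium.

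This property is open in $C$, because equilibria stay bounded as $C$ varies locally, and a limit of equilibria is an equilibrium. Wherever it holds, all equilibria are unstable, and the convergent solutions form a null set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{white}]
Put $q=\dot\rho/2=w^T(CEC-\rho CF)w$. The matrix in parentheses is symmetric and sends $w$ to $C\dot w$. Therefore
\begin{equation}\label{qdot}
\dot q=2\dot w^TC\dot w-2q\,w^TCFw .
\end{equation}
So $q\exp\left(2\int_0^t w^TCFw\right)$ is nondecreasing, and $q$ eventually has a constant sign. Since $\rho$ is bounded, $q$ is integrable on $[0,\infty)$. Integrating~\eqref{qdot} now shows that $|\dot w|^2$ is integrable. As $\ddot w$ is bounded, $\dot w\to0$.
\end{proof}

\clearpage
\centerline{\bf Text S2 -- Flows on a sphere}
\vspace{5mm}

We fix $X$, $\cM$ and $\tau$, and transfer $X$ first to a scalar equation of high order, then to a bilinear system, and finally to~\eqref{sphere}. Let $m=2\dim\cM+1$. On $\R^m$ put $Sx=(x_2,\dots,x_m,0)^T$ and $b=e_m$.

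\begin{slemma}\label{scalar}
There is a polynomial $P$ on $\R^m$ such that $\dot x=Sx+bP(x)$ carries $X$ within $\tau$.
\end{slemma}

\begin{proof}
By Theorem 3 of~\cite{Tak}, for a generic pair consisting of a vector field $\tilde X$ and a function $h$ on $\cM$, the map
$$\iota=(h,\tilde Xh,\dots,\tilde X^{m-1}h)\colon\cM\to\R^m$$
is an embedding. Being an embedding is an open condition, so we may take such a pair to be $C^\infty$, with $\|\tilde X-X\|_{C^1}<\tau$. Choose a smooth function $P_0$ with $P_0\circ\iota=\tilde X^mh$. The field $Sx+bP_0(x)$ is tangent to $\cN=\iota(\cM)$ and pulls back to $\tilde X$. Fix a rate $\alpha$ for this flow as in Section 3.2, and fix $\beta>2\alpha$. We will change the normal derivative of $P_0$ so that $\cN$ attracts at rate $\beta$.

Take an orbit $x(t)$ in $\cN$ and a smooth frame of the normal bundle along it. Write the induced linearized equation as $\dot\xi=A(t)\xi$, with transition matrix $\Psi(t,s)$ from time $s$ to time $t$. Let $\bar b(t)$ be the class of $b$ in the normal bundle. Define
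$$W(t)=\int_t^{t+1}e^{-2\beta(s-t)}\,\Psi(t,s)\bar b(s)\bar b(s)^T\Psi(t,s)^T\,ds .$$
As a quadratic form on the covectors annihilating $T\cN$, this does not depend on the frame. It depends only on the point $x(t)$, and does so smoothly.

We claim that $W$ is positive definite. A null covector extends to a solution of the adjoint equation $\dot y=-(S+b\,dP_0)^Ty$ with $y_m=b^Ty=0$ on $[t,t+1]$. On that interval $\dot y_j=-y_{j-1}$ for $j\ge2$. So $y_{m-1},\dots,y_1$ vanish in turn, which proves the claim.

The expression $\bar b^TW^{-1}$ thus defines a smooth family of covectors $\ell_x$ on $\R^m$, for $x\in\cN$, annihilating $T_x\cN$. Let $\pi$ be the nearest point projection onto $\cN$, and near $\cN$ put
$$P_1(x)=P_0(x)-\ell_{\pi(x)}\big(x-\pi(x)\big).$$
Replacing $P_0$ by $P_1$ leaves the flow on $\cN$ unchanged, and turns the normal equation into $\dot\xi=(A-\bar b\bar b^TW^{-1})\xi$. Differentiating $W$, and dropping the nonnegative term from the upper limit, gives
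$$\dot W\ge AW+WA^T+2\beta W-\bar b\bar b^T .$$
With $y=W^{-1}\xi$ we obtain
$$\frac{d}{dt}\,\xi^TW^{-1}\xi=2y^TAWy-2(\bar b^Ty)^2-y^T\dot Wy\le-2\beta\,\xi^TW^{-1}\xi .$$
Since $\cN$ is compact, it is strongly attracting. Finally, approximate $P_1$ by a polynomial in the $C^2$ norm near $\cN$, and apply persistence.
\end{proof}

\begin{slemma}\label{bilinear}
There are an integer $k$, vectors $p,c\in\R^k$, a matrix $L$ and a strictly lower triangular matrix $N$ such that
\begin{equation}\label{bil}
\dot z=p+Lz+(c^Tz)Nz
\end{equation}
carries $X$ within $\tau$.
\end{slemma}

\begin{proof}
Let $\cN$ be the manifold given by Lemma~\ref{scalar}, with tangential rate $\alpha$, and fix $\sigma>2\alpha$. Choose $g$ so that the companion matrix $A=S-bg^T$ has the single eigenvalue $-\sigma$. The equation of Lemma~\ref{scalar} can be written $\dot x=Ax+b\tilde P(x)$, with $\tilde P=P+g^Tx$.

Let $Z(x)\in\R^k$ list all monomials in $x$ of degree at most $\max(1,\deg\tilde P)$, in order of increasing degree and starting with $1$. Then $Z$ is an embedding, and there are constant $c$, $L_0$, $N$ with
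$$\tilde P=c^TZ,\qquad DZ(x)Ax=L_0Z(x),\qquad DZ(x)b=NZ(x).$$
Group the coordinates by degree. The matrix $N$ is strictly block lower triangular, since differentiation lowers the degree. The matrix $L_0$ is block diagonal, and its block of degree $j$ has the single eigenvalue $-j\sigma$. Put $L=L_0-\sigma e_1e_1^T$ and $p=\sigma e_1$. Then $p+LZ=L_0Z$. So $\cS=Z(\R^m)$ is invariant under~\eqref{bil}, and $Z$ conjugates the equation for $x$ to the flow on $\cS$.

Along an orbit in $Z(\cN)$, the linearization of~\eqref{bil} is
$$\dot\xi=(L+\mu(t)N)\xi+(c^T\xi)NZ,\qquad \mu(t)=\tilde P(x(t)).$$
The last term is tangent to $\cS$, because $NZ=DZ\,b$. Deleting it therefore preserves the invariance of $T\cS$, and does not change the induced equation on the normal bundle of $\cS$. What remains is block triangular, with uniformly bounded off-diagonal blocks and constant diagonal blocks whose eigenvalues are at most $-\sigma$. Its solutions decay uniformly at any rate less than $\sigma$. By nesting, $Z(\cN)$ is strongly attracting.
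\end{proof}

\begin{slemma}\label{onsphere}
Let $k$ be as in Lemma~\ref{bilinear}. For every $\Phi=\diag(\phi_0,\dots,\phi_k)$ with distinct positive entries, there is a real matrix $M$ such that~\eqref{sphere} carries $X$ within $\tau$.
\end{slemma}

\begin{proof}
Put $\Phi'=\diag(\phi_1,\dots,\phi_k)$. By persistence, we may replace $N$ in~\eqref{bil} by $N+s\Phi'$, for some small $s>0$. This matrix is triangular with distinct diagonal entries, so it equals $sB\Phi'B^{-1}$ for a real invertible $B$. Use $B^{-1}z$ as the new variable, and rename $B^{-1}p$, $B^{-1}LB$, $sB^Tc$ as $p$, $L$, $c$. We find that
\begin{equation}\label{bil2}
\dot z=p+Lz+(c^Tz)\Phi'z
\end{equation}
carries $X$ within $\tau$.

For $r>0$, introduce coordinates $z$ on the hemisphere $a_0>0$ by $a=a_0(1,rz)$, and take
$$M=\begin{pmatrix}0&-\phi_0c^T/r\\ rp&L\end{pmatrix}.$$
Equation~\eqref{sphere} is $\dot a=Ma+\mu\Phi a$, with
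$$\mu=\frac{\phi_0\,c^Tz-r^2z^T(p+Lz)}{\phi_0+r^2z^T\Phi'z}.$$
Its first component is $\dot a_0=\phi_0(\mu-c^Tz)a_0$, and the others give
$$\dot z=p+Lz+\mu\Phi'z-\phi_0(\mu-c^Tz)z .$$
As $r\to0$, we have $\mu\to c^Tz$ with all derivatives on compact sets. So this field tends to~\eqref{bil2}, and persistence completes the proof.
\end{proof}

\clearpage
\centerline{\bf Text S3 -- Choosing the inputs}
\vspace{5mm}

We construct a covariance for which $C-H$ has a large kernel, and for which the right and left null vectors are independent of each other. Such independence is impossible when $H$ is symmetric.

\begin{slemma}\label{cov}
Given $k\ge1$ and $0<\kappa<1$, there is an integer $R$ with the following property. Suppose that $E$, $F$ have eigenvalues in $[\kappa,1]$ and $\rank(EF-FE)\ge R$. Then there are a symmetric positive definite $C$, two $n\times(k+1)$ matrices $U$, $V$, and a diagonal $\Phi$ with distinct positive entries, such that:
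\begin{enumerate}
\item[(a)] $CU=HU$ and $CV=H^TV$;
\item[(b)] $U^THU=V^THU=I$ and $V^TE^{-1}U=\Phi^{-1}$;
\item[(c)] the $2k+2$ columns of $U$ and $V$ are linearly independent;
\item[(d)] every point $w$ of $\Sigma=\{Ua:|a|=1\}$ is an equilibrium of~\eqref{rule}, and $J_w$ has $n-k$ eigenvalues, counted with multiplicity, with real part less than $-\kappa/2$.
\end{enumerate}
\end{slemma}

\begin{proof}
Let $\eta\le\kappa^2/4$ be the reciprocal of an integer. It will be taken small in terms of $k$ and $\kappa$ only. The constants in $O(\eta)$, which refers to the operator norm, also depend only on $k$ and $\kappa$.

Consider the words of length at most six in $E,E^{-1},F,F^{-1}$, including the empty word, and let $q$ be their number. For $u\in\R^n$, let $\cK(u)$ be the span of the images of $u$ under these words. We take $R>kq^2/\eta$.

\medskip
\emph{Step 1: the columns of $U$.} Divide $[\kappa,1]$ into $1/\eta$ equal intervals. One of them contains at least $\eta n\ge\eta R>kq^2$ eigenvalues of $F$. Let $f$ be a point of this interval, and let $\mathcal F$ be the span of the corresponding eigenvectors. Then $|Fu-fu|\le\eta|u|$ on $\mathcal F$.

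We choose nonzero vectors $u_0,\dots,u_k$ in turn, so that
\begin{enumerate}
\item[(1)] the spaces $\cK(u_j)$ are mutually orthogonal;
\item[(2)] $|Fu_j-fu_j|\le2\eta|u_j|$;
\item[(3)] $Hu_j\ne H^Tu_j$, and $u_j$ is not an eigenvector of $F$.
\end{enumerate}
Given the earlier vectors, condition (1) confines $u_j$ to a subspace $\mathcal Z$ of codimension at most $kq^2$. This subspace contains a nonzero vector of $\mathcal F$. It is not contained in the kernel of $H-H^T$, which has codimension at least $R$ by~\eqref{H}. Nor is it contained in an eigenspace of $F$, because for every $\lambda$
$$2\rank(F-\lambda I)\ge\rank(EF-FE)>2kq^2 .$$
So (3) excludes only finitely many proper subspaces of $\mathcal Z$. A small perturbation within $\mathcal Z$ of a nonzero vector of $\mathcal Z\cap\mathcal F$ then satisfies (1)--(3).

By (2), we have $u_j^THu_j\ge(\kappa-2\eta/\kappa)|u_j|^2\ge\kappa|u_j|^2/2$. We normalize so that $u_j^THu_j=1$. As $\|H\|\le1/\kappa$, this gives $\kappa\le|u_j|^2\le2/\kappa$.

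\medskip
\emph{Step 2: the columns of $V$.} Take $j=0,\dots,k$ in turn, write $u=u_j$, and put $\bar v=H^{-T}Hu$. If $\bar v=\lambda u$, then $Hu=\lambda H^Tu$. Multiplying by $u^T$ gives $\lambda=1$, contrary to (3). Thus $\bar v$ is not parallel to $u$, and by (3) neither is $F^{-1}u$. Hence the span of $u$, $F^{-1}u$, $\bar v$ contains a vector $d$ with
$$d^Tu=0,\qquad d^T\bar v>0,\qquad d^TF^{-1}u\ne0 .$$
For small $t>0$ define
$$v=\bar v+tH^{-T}d,\qquad C_j=Hu(Hu)^T+\frac{t}{d^Tv}\,dd^T .$$
The vectors $u$, $Hu$, $E^{-1}u$, $d$ and $v$ all lie in $\cK(u)$. We have $H^Tv=Hu+td$, and therefore $v^THu=u^T(Hu+td)=1$. It follows that
$$C_ju=Hu,\qquad C_jv=Hu+td=H^Tv .$$
Also, since $E^{-1}=HF^{-1}$,
$$v^TE^{-1}u=(Hu)^TF^{-1}u+t\,d^TF^{-1}u .$$
The first term on the right is $1/f+O(\eta)$, which is positive for small $\eta$. The coefficient of $t$ is nonzero. So we can fix a small $t>0$ such that $d^Tv>0$, the second term of $C_j$ has norm at most $\eta$, and $\phi_j=1/(v^TE^{-1}u)$ is positive and different from $\phi_0,\dots,\phi_{j-1}$. Put $v_j=v$.

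Because $d^Tu=0<d^Tv$ and $(Hu)^Tu=1$, the vectors $u_j,v_j$ are independent, and the positive semidefinite form $C_j$ is definite on their span.

\medskip
\emph{Step 3: the covariance.} Let $U$ and $V$ have columns $u_j$ and $v_j$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of all these vectors, and put
$$C=\sum_{j=0}^kC_j+\eta\Pi .$$
By (1), $C_i$ annihilates $u_j$ and $v_j$ when $i\ne j$, and the off-diagonal entries of the matrices in (b) vanish. So Step 2 gives (a), (b) and (c). If $x^TCx=0$, then $\Pi x=0$, so $x=\sum x_j$ with $x_j$ in the span of $u_j,v_j$. Then $x_j^TC_jx_j=0$ for each $j$, and $x=0$. Thus $C$ is positive definite.

\medskip
\emph{Step 4: attraction.} Let $w=Ua$ with $|a|=1$. By (a) and (b), $\rho=1$ and $Cw=Hw$, so $w$ is an equilibrium. Since $C=HUU^TH^T+O(\eta)$, formula~\eqref{jac} gives
$$J_w=F\big(UU^TH^T-I-2w(Hw)^T\big)+O(\eta).$$
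Let $\mathcal U$ be the range of $U$. By (2) and the orthogonality of the $u_j$, we have $F=\tilde F+O(\eta)$, where $\tilde F$ acts as $f$ on $\mathcal U$, and as the compression $F_\perp$ of $F$ on $\mathcal U^\perp$. Hence $J_w=\tilde J+O(\eta)$, where
$$\tilde J=\tilde F\big(UU^TH^T-I-2w(Hw)^T\big).$$
By (b), $\tilde JU=-2fUaa^T$. In the basis consisting of the $u_j$ and an orthonormal basis of $\mathcal U^\perp$, therefore,
$$\tilde J=\begin{pmatrix}-2f\,aa^T&*\\0&-F_\perp\end{pmatrix}.$$
The condition number of this basis and the norm of the block $*$ are bounded in terms of $k$ and $\kappa$. Both diagonal blocks are symmetric. Together they have $k$ zero eigenvalues and $n-k$ eigenvalues that are at most $-\kappa$. So on the line $\operatorname{Re}s=-\kappa/2$ the resolvent $(s-\tilde J)^{-1}$ is bounded in terms of $k$ and $\kappa$. For small $\eta$, no matrix on the segment from $\tilde J$ to $J_w$ has an eigenvalue on this line. The number of eigenvalues to its left is then constant along the segment, which proves (d).
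\end{proof}

\begin{proof}[Proof of Theorem~\ref{univ}]
Take $k$ from Lemma~\ref{bilinear} and $R$ from Lemma~\ref{cov}. Given $E$ and $F$, take $C,U,V,\Phi$ from Lemma~\ref{cov}, and then $M$ from Lemma~\ref{onsphere}. By (c), a symmetric bilinear form can be prescribed freely on the columns of $U$ and $V$. So there is a symmetric matrix $\Gamma$ with
$$V^T\Gamma U=\Phi^{-1}M .$$
For small $\delta>0$ the matrix $C+\delta\Gamma$ is positive definite. With this covariance the right side of~\eqref{rule} is $Y_\delta=Y_0+\delta Y_1$, where $Y_0$ is the field for $C$ and
$$Y_1(w)=E\Gamma w-(w^T\Gamma w)Fw .$$

By (d), $\Sigma$ is a closed $k$-dimensional manifold of equilibria of $Y_0$, whose $n-k$ normal eigenvalues have real part less than $-\kappa/2$. Fenichel's theorem~\cite{Fen2} gives, for small $|\delta|$, embeddings $j_\delta\colon\Sigma\to\R^n$ onto invariant manifolds $\Sigma_\delta$ of $Y_\delta$. Here $j_0$ is the inclusion, and $j_\delta(w)$ has any prescribed finite smoothness in $(w,\delta)$. The normal bundle of $\Sigma_\delta$ is contracted at a rate at least $\kappa/4$. The field $j_\delta^*Y_\delta$ vanishes at $\delta=0$, so $\delta^{-1}j_\delta^*Y_\delta$ converges in $C^2$ to a field $\bar Y$ on $\Sigma$.

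We compute $\bar Y$. Differentiating $Dj_\delta\,(j_\delta^*Y_\delta)=Y_\delta\circ j_\delta$ at $\delta=0$ gives
$$\bar Y(w)=Y_1(w)+J_w\,\partial_\delta j_\delta(w)\big|_{\delta=0}.$$
Write $w=Ua$ and $\bar Y=U\dot a$, and multiply on the left by $\Phi V^TE^{-1}$. By (a) and (b),
$$\Phi V^TE^{-1}U=I,\qquad \Phi V^TE^{-1}(EC-F)=0,\qquad \Phi V^TE^{-1}Fw=\Phi a .$$
Using~\eqref{jac} with $\rho=1$, we obtain
$$\dot a=\Phi V^T\Gamma Ua+\mu\Phi a=Ma+\mu\Phi a$$
for some scalar $\mu$. The tangency condition $a^T\dot a=0$ determines $\mu$, and shows that $\bar Y$ is the field~\eqref{sphere}.

By Lemma~\ref{onsphere} and persistence, $\delta^{-1}j_\delta^*Y_\delta$ carries $X$ within $\tau$ for all small $\delta>0$, with a tangential rate $\alpha$ independent of $\delta$. The corresponding manifold in $\Sigma_\delta$ has tangential rate $\delta\alpha$ for $Y_\delta$. When $2\delta\alpha<\kappa/4$, nesting shows that it is strongly attracting in $\R^n$. So~\eqref{rule} carries $X$ within $\tau$ for the covariance $C+\delta\Gamma$. By persistence, the same holds for all nearby covariances.
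\end{proof}

\end{document}
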